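# On the Price of Editing: Autoregression, Insertion, and Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

Any-process diffusion models generate by editing a sequence, while autoregressive models (ARMs) can only append to one. Yang, Zhou, Wipf and Li argued that an ARM cannot follow an edit history. Their argument rests on a conjecture and does not cover ARMs that use chain of thought. We determine the cost of following edits when chain of thought is unrestricted. To keep up with $n$ insertions, deletions and reads, a constant-depth causal Transformer of polylogarithmic width needs $\Theta(\log\log n)$ tokens per command. The lower bound is unconditional, amortized and average-case, and it holds for softmax attention. If the model may re-encode its context at each step, the cost falls to $O(1)$. We also prove the conjecture of Yang et al.: tracking an item through an edit history is $\mathsf{NC}^1$-hard, even if all edits are insertions or all are deletions.

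## 1 Introduction

Few documents are written in the order in which they are read. Programs and proofs grow by revision, and one insertion changes the position of everything after it. A model that edits its own context always has the current version in front of it. An *Auto-Regressive Model (ARM)* has only a log of changes and the notes it took along the way.

Yang et al. (2025) introduced *Any-Process Masked Diffusion Models (AP-MDM)*, which can unmask, remask, insert and delete. They showed that an ARM cannot reproduce the bare stream of edits, assuming $\mathsf{TC}^0\ne\mathsf{NC}^1$ and a conjecture about a list problem of Allender et al. (2006). They also suggested that simulation with intermediate steps might take more than a constant number of tokens per edit. This suggestion matters, because otherwise a better data format would erase the advantage of editing. So we ask:

<p align="center"><i>If an ARM may write whatever it likes, how many tokens does one edit cost?</i></p>

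We find that **the cost is $\Theta(\log\log n)$, and that it arises only when shifting positions meet a frozen key-value cache.**

**No Format Has Constant Overhead:** Every constant-depth causal Transformer of polylogarithmic width spends $\Omega(\log\log n)$ tokens per command on some editing sessions (Theorem 1). An AP-MDM handles any command in four steps.

**A Matching Construction:** $O(\log\log n)$ tokens per command always suffice (Theorem 2).

**The Role of Re-Encoding:** A left-to-right model that re-encodes its context needs only $O(1)$ tokens per command (Theorem 3). It still cannot dispense with notes unless $\mathsf{TC}^0=\mathsf{NC}^1$, because the conjecture of Yang et al. is true (Theorem 4).

## 2 Preliminary

We write $[m]=\{0,\dots,m-1\}$. Logarithms are in base 2, and positions start at 0.

**Definition 1 (Replay).** A *session* is a sequence of $n$ valid commands $\mathtt{insert}(p,v)$, $\mathtt{delete}(p)$ and $\mathtt{read}(p)$ on an initially empty binary document. Here $p$ is a position in the current document. Each command is one token of $O(\log n)$ bits.

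Commands are appended to the context one at a time. After each, the model generates any number of tokens and stops. Its answer to a read is a fixed function of the tokens generated in response. The *cost* $\tau\ge1$ of an append-only model is its expected final context length divided by $n$.

**Definition 2 (ARM).** An *$(L,B)$-ARM* has $B$-bit tokens and $B$-bit states. The state $h_i^0$ is the $i$-th token, and for $1\le\ell\le L$,
$$h_i^{\ell}=\gamma_\ell\Big(h_i^{\ell-1},\ \bigoplus_{j\le i}\beta_\ell\big(h_i^{\ell-1},h_j^{\ell-1}\big)\Big).\tag{1}$$
The maps $\beta_\ell,\gamma_\ell$ are arbitrary. The operation $\oplus$ is any associative operation on $B$-bit strings and may depend on $\ell$. The next token, or the decision to stop, is a possibly random function of the last position's final state. All these choices may depend on $n$.

This covers causal Transformers with softmax or average-hard attention whose finite-precision terms are summed exactly. An attention layer takes two sublayers of the form (1). The first finds each head's maximum score, and the second sums the weights and weighted values. One extra sublayer counts positions. For $H$ heads, dimension $d$, precision $b$ and polynomial context length, we have $B=O(Hd(b+\log n))$. As in Chen et al. (2024), position-wise computation is unrestricted.

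**Masked-ARM** &ensp; Following Yang et al., we use this name for the variant that still only appends, but aggregates over all $j$ in (1) and recomputes every state at every step.

**AP-MDM** &ensp; An AP-MDM replays a session by keeping the document itself in its context, after a start token.

- On an insertion, it inserts a mask at $p$. It then fills that mask and remasks the command.
- On a deletion, it remasks position $p$ and the command.
- On a read, it inserts a mask after the command, fills it with an answer token, and then remasks both.
- When no command is present, it deletes all masks.

Each rule needs only constantly many exact-match lookups and comparisons. A command therefore takes at most four steps and six elementary operations of a constant-depth model.

## 3 A Theory of Replay

Edits that leave positions fixed, such as unmasking and remasking, are free for an ARM. One head retrieves the latest write to position $p$. Insertion and deletion behave differently.

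### 3.1 (Limited) Power of Chain of Thought

**Theorem 1 (Cost of Editing, Informal).** *There is a distribution over sessions on which every $(L,B)$-ARM that answers three quarters of the reads correctly satisfies*
$$\tau L=\Omega\Big(\log\frac{\log n}{\log B}\Big).$$
*The formal version is Theorem 6.*

**At constant depth, the overhead is $\Omega(\log\log n)$ for polylogarithmic width, and it is unbounded for every width $n^{o(1)}$.** At polylogarithmic width, constant overhead requires $\Omega(\log\log n)$ layers.

The hard document consists of $k=\Theta(\log\log n)$ levels of nested cells. The contents of each cell are shifted by a random amount, and outer cells are shifted more recently than inner ones. A read must learn one shift before it knows which cell to inspect next.

Notes cannot shorten this chain. Old notes were written before the outer shifts were chosen. Recent notes are too few, because a small number of edits can move a very large number of cells.

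**Remark** &ensp; The proof only needs the tokens preceding a read to depend on the past. They could be supplied by a computationally unbounded annotator.

### 3.2 Power of Attention

**Theorem 2 (Optimal Replay).** *A deterministic $(O(1),O(\log n))$-ARM answers every read of every session correctly at cost $O(\log\log n)$.*

Ordinary data structures with $O(\log n)$-bit words need $\Omega(\log n/\log\log n)$ memory probes per command for this task (Fredman and Saks, 1989). Attention does exponentially better because it can total many logged corrections at once. **Theorems 1 and 2 fix the cost at $\Theta(\log\log n)$.**

## 4 The Power of Re-Encoding

### 4.1 Constant Overhead

**Theorem 3 (Replay by Masked-ARM).** *A Masked-ARM with $L=O(1)$ and $B=O(\log n)$ answers every read of every session correctly at cost $O(1)$.*

With re-encoding, every item can recompute its own position in parallel. A causal model cannot do this, since an item's state is fixed before later edits arrive.

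### 4.2 Hardness without Notes

An instance of **Preserves** (Allender et al., 2006) consists of a list, a sequence of positional insertions and deletions, and indices $i,j$. It asks whether the item initially at position $i$ ends at position $j$. The problem was known to be $\mathsf{TC}^0$-hard. Yang et al. conjectured that it is $\mathsf{NC}^1$-hard.

**Theorem 4 (Hardness of Preserves).** *Preserves is $\mathsf{NC}^1$-hard under DLOGTIME-uniform reductions. This remains true with only insertions, and with only deletions.*

**The simulation lower bound of Yang et al. therefore needs only the assumption $\mathsf{TC}^0\ne\mathsf{NC}^1$.** In terms of Definition 1, create a document whose only 1 is at position $i$, apply the insertions with value 0, and read position $j$. A model computable in $\mathsf{TC}^0$ that generates nothing but the answer would put $\mathsf{NC}^1$ inside $\mathsf{TC}^0$. This includes log-precision Transformers, causal or not (Merrill and Sabharwal, 2023).

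## 5 Conclusion

Following positional edits costs $\Theta(\log\log n)$ tokens per command with a frozen cache and $O(1)$ with re-encoding. Without notes the task is $\mathsf{NC}^1$-hard. Theorem 1 is an online result: the model must answer before it sees later commands, as in next-token prediction on a revision history. When the whole session is given in the prompt, our hardness result is the conditional one from Theorem 4. We do not determine whether Preserves lies in $\mathsf{NC}^1$.

## A Related Work

Jiang et al. (2025) separate diffusion with and without revision for $\mathsf{AC}^0$ samplers. Arnon et al. (2026) use pseudorandom generators to separate insertion-based from left-to-right sampling. Ishida et al. (2026) train causal models on chains of edits. Our subject is the number of tokens needed to follow such a chain.

The closest lower bound is that of Chen et al. (2024). They show that $L$-layer decoders need size $n^{2^{-4L}}$ for sequential function composition, with no generated tokens inside the input. Amiri et al. (2025) bound chain-of-thought length for hard attention.

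The game in Appendix B is a variant of the task of Chen et al. We use their observation that messages from distant players need not depend on the table currently being exposed. We also use the idea of replicating one layer of pointers at a time, from Viola and Wigderson (2009). Our lemma is distributional and allows arbitrary advice about older tables, which is how it accommodates chain of thought. The division of time into epochs follows Fredman and Saks (1989).

Theorem 2 combines exponential search trees (Andersson, 1996) with lazily refreshed prefix sums (Dietz, 1989). Theorem 4 follows the compute-and-uncompute pattern of Barrington (1989). It was suggested by the hardness result of Bartholdi et al. (2020) for Thompson's group $F$, which also acts by order-preserving maps.

## B Key Tool: Sequential Lookup with Advice

**The Game.** Fix $k\ge1$ and positive integers $W_a,\Delta_a$ for $0\le a<k$. Put $\Delta_k=2$. The nodes of a tree are
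$$U_0=\{\mathrm{root}\},\qquad U_{a+1}=U_a\times[W_a]\times[\Delta_a],\qquad m_a=|U_a|.$$
The tables $Z_a:U_a\to[\Delta_a]$, for $0\le a\le k$, and the query $w\in\mathcal W=\prod_{a<k}[W_a]$ are uniform and independent. They define a path
$$u_0=\mathrm{root},\qquad u_{a+1}=(u_a,w_a,Z_a(u_a)).$$
The goal is to output the bit $Z_k(u_k)$.

There are $k+1$ players. Player $a$ holds *advice* $X_a$, an arbitrary function of $Y_a=(Z_a,\dots,Z_k)$. For $a<k$, the advice takes at most $2^{S_am_a}$ values, where $S_a\ge1$. The advice $X_k$ is unrestricted.

In each round all players broadcast simultaneously. A message depends on the sender's advice, on $w$ and on earlier rounds. Messages have fixed lengths, totalling at most $s$ bits per round. The output is a function of $w$ and the messages.

**Lemma 5.** *Let $K=900k^2$. Suppose that for all $a<k$,*
$$W_a\ge4K^2S_a,\qquad \Delta_a\ge2sK^k\prod_{a<b<k}W_b.\tag{2}$$
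*Then every $k$-round protocol succeeds with probability at most $0.6$.*

*Proof.* Put $\eta=K^{-1/2}=1/(30k)$, $R_a=K\Delta_a$ and $\mathcal J_a=\prod_{b<a}[R_b]$. Write $\|\cdot\|$ for total variation distance. For a random variable $Y$ with values in $\mathcal Y$, put
$$\operatorname{def}(Y\mid P)=\log|\mathcal Y|-H(Y\mid P)\ge0.$$
Number the rounds from 0.

For $a=0,\dots,k$ we construct a *record* $P_a$, jointly distributed with $Y_a$. For each $b<a$, it contains tables $Z_b^i$ with $i\in[R_b]$. Each $j\in\mathcal J_a$ then specifies an instance
$$I_j=(Z_0^{j_0},\dots,Z_{a-1}^{j_{a-1}},Y_a).$$
The node $u_a$ of $(I_j,w)$ is determined by $(P_a,j,w)$. Given $P_a$, let $\mu_a$ be the law of this node for independent uniform $j$ and $w$. We maintain four properties.

1. Each $I_j$ is uniformly distributed.
2. Almost surely, for all $j$ and $w$, the advice $X_0,\dots,X_{a-1}$ and the messages of rounds $0,\dots,a-1$ on $(I_j,w)$ equal fixed functions of $(P_a,j,w)$.
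3. $D_a:=\operatorname{def}(Y_a\mid P_a)\le m_a/K$.
4. $\mathbb E\|\mu_a-\mathrm{unif}\|\le2a\eta$.

They hold for the empty record $P_0$.

**Extending the Record.** Given $(P_a,Y_{a+1})$, draw $R_a$ independent copies $Z_a^i$ from the conditional law of $Z_a$. For each $i$, the triple $(P_a,Z_a^i,Y_{a+1})$ has the same law as $(P_a,Z_a,Y_{a+1})$. So property 1, and the identities in property 2, hold for every new instance $I_{(j,i)}$.

Form $P_{a+1}$ by adding the following to $P_a$:

- the copies $Z_a^i$;
- the advice $X_a(Z_a^i,Y_{a+1})$ for each $i$;
- for each $(j,w)\in\mathcal J_a\times\mathcal W$, the round-$a$ messages of players $a+1,\dots,k$ on $(I_{(j,i)},w)$.

The last item does not depend on $i$. Those players' advice depends only on $Y_{a+1}$, and the earlier messages depend only on $(P_a,j,w)$.

The round-$a$ messages of players $0,\dots,a$ can be computed from their recorded advice. So property 2 holds for $a+1$.

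**Entropy.** By the chain rule, $D_a=D'+D''$, where
$$D'=\operatorname{def}(Y_{a+1}\mid P_a),\qquad D''=\operatorname{def}(Z_a\mid P_a,Y_{a+1}).$$
By conditional independence, the joint deficiency of $Y_{a+1}$ and all the copies, given $P_a$, is $D'+R_aD''\le R_aD_a$. By the chain rule again, this also bounds the deficiency of $Y_{a+1}$ given $P_a$ and the copies.

The other two items raise the deficiency by at most their length. Hence
$$D_{a+1}\le R_a(D_a+S_am_a)+s\,|\mathcal W|\,|\mathcal J_a|.$$
Divide by $m_{a+1}=\prod_{b\le a}W_b\Delta_b$ and apply (2):
$$\frac{D_{a+1}}{m_{a+1}}\le\frac{2KS_a}{W_a}+\frac{sK^a\prod_{a<b<k}W_b}{\Delta_a}\le\frac1{2K}+\frac1{2K}.$$
This is property 3.

**Spread of the Paths.** For $u\in U_a$, let $p_u$ be the law of $Z_a(u)$ given $(P_a,Y_{a+1})$. Let $\hat p_u$ be the empirical law of the values $Z_a^i(u)$. Subadditivity of entropy gives
$$\sum_u\mathbb E\,\mathrm{KL}(p_u\,\|\,\mathrm{unif})\le D''\le m_a/K.$$
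By Pinsker's and Jensen's inequalities, the average over $u$ of $\mathbb E\|p_u-\mathrm{unif}\|$ is at most $\eta$. Also, conditionally on $(P_a,Y_{a+1})$,
$$\mathbb E\|\hat p_u-p_u\|\le\tfrac12\sum_z\sqrt{p_u(z)/R_a}\le\tfrac12\sqrt{\Delta_a/R_a}\le\eta.$$
Since $\mu_{a+1}(u,w_a,z)=\mu_a(u)\hat p_u(z)/W_a$, we have
$$\|\mu_{a+1}-\mathrm{unif}\|\le\|\mu_a-\mathrm{unif}\|+\frac1{m_a}\sum_u\|\hat p_u-\mathrm{unif}\|.$$
Taking expectations gives property 4.

**The Final Guess.** By property 1, the success probability is unchanged if we run the protocol on $(I_j,w)$, for independent uniform $j\in\mathcal J_k$ and $w$. By property 2, the output is then determined by $(P_k,j,w)$, and so is $u_k$.

Let $\delta(u)$ be the distance from uniform of the law of $Z_k(u)$ given $P_k$. Given $(P_k,j,w)$, the output is correct with probability at most $\frac12+\delta(u_k)$. Property 3 shows, as above, that the average of $\mathbb E\,\delta(u)$ over $U_k$ is at most $\eta$. By property 4, the success probability is at most
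$$\tfrac12+\eta+2k\eta\le0.6.\qquad\square$$

## C Proof of Theorem 1

**Theorem 6 (Cost of Editing, Formal).** *There is an absolute constant $c>0$ such that, for all $n,B\ge2$, some distribution over sessions of $n$ commands has the following property. If an $(L,B)$-ARM answers an expected fraction of at least $3/4$ of the reads correctly, then*
$$\tau L\ge c\log\frac{\log n}{\log B}.$$

*Proof.* **Parameters.** For an integer $k\ge1$, let $K=900k^2$, and let $Q$ be the least power of two with $Q\ge BK^{k+3}$. Put $g_k=1$. For $a=k-1,\dots,0$, put
$$\Delta_a=Qg_{a+1},\qquad W_a=\Delta_a^2,\qquad g_a=2W_a\Delta_ag_{a+1}=2Q^3g_{a+1}^4.$$
Then $2Qg_a\le(2Qg_{a+1})^4$, so $g_0\le(2Q)^{4^k}$. Hence $\log(10g_0)\le C\,5^k\log B$ for an absolute constant $C$.

Take the largest $k$ with $C\,5^k\log B\le\log n$, so that $g_0\le n/10$. If no $k\ge1$ qualifies, the theorem follows from $\tau L\ge1$. Otherwise it suffices to prove $\tau L>k/80$. Suppose instead that
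$$80\,\tau L\le k.\tag{3}$$

**The Document.** Given the tables of Appendix B, assign to each $u\in U_a$ a *cell*, which is a binary string of length $g_a$. For $a=k$, the cell is the bit $Z_k(u)$. For $a<k$, it consists of $2W_a\Delta_a$ units of length $g_{a+1}$, arranged as follows:

- first come $\Delta_a-Z_a(u)$ units of zeros;
- then come the cells of the children $(u,w_a,z)$, in order of the index $w_a\Delta_a+z$;
- the remaining units are zeros.

The document is the root's cell. To a query $w$ assign the position
$$p(w)=\sum_{a<k}(w_a+1)\Delta_ag_{a+1}.$$
By downward induction, the part of this sum with indices at least $a$ is less than $g_a$. In the cell of $u$, unit number $(w_a+1)\Delta_a$ is the child of index $w_a\Delta_a+Z_a(u)$. So position $p(w)$ lies in the cells of $u_0,u_1,\dots,u_k$, and it holds $Z_k(u_k)$.

**The Session.** To *refresh* a table $Z_a$ with $a<k$, draw a new uniform table and visit each cell of level $a$. If its entry changes from $z$ to $z'$, delete its first $\Delta_a-z$ units and its last $z$ units. Then insert $\Delta_a-z'$ zero units at its front and $z'$ at its back. A refresh takes exactly
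$$r_a=2\Delta_ag_{a+1}m_a$$
commands. To refresh $Z_k$, delete each leaf bit and insert a new uniform bit. This takes $r_k=2m_k$ commands.

The ratio $r_{a+1}/r_a$ equals $W_a/(2W_{a+1})$ for $a<k-1$, and $W_{k-1}$ for $a=k-1$. These ratios are positive integers.

Define blocks recursively:

- A block of level 0 refreshes $Z_0$ and then makes $(k+1)r_0$ reads at positions $p(w)$, with independent uniform queries $w$.
- A block of level $a\ge1$ refreshes $Z_a$ and then runs $r_a/r_{a-1}$ blocks of level $a-1$.

A block of level $a$ has $(k+2+a)r_a$ commands, of which $(k+1)r_a$ are reads. Since $g_0=2^km_k$, a block of level $k$ has at most $4g_0$ commands.

The session first inserts $g_0$ zeros, which is the document for all-zero tables. It then runs as many blocks of level $k$ as fit, and ends with arbitrary insertions. The blocks cover at least $n/2$ commands. So there are at least $n/4$ reads, and at least $n/(4(k+1)r_a)$ blocks of level $a$.

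**A Typical Read.** Choose a read uniformly. Let $E_a$ be the block of level $a$ that contains it. Then $E_a$ is uniform among the blocks of its level, and these blocks are disjoint.

Counting both commands and generated tokens, $E_a$ has at most $4(k+1)\tau r_a$ tokens in expectation. The read together with its response has at most $4\tau$ tokens in expectation. By Markov's inequality and a union bound, each of the following events has probability at least $0.95$:

- for all $a<k$, the block $E_a$ has at most $N_a=80(k+1)^2\tau r_a$ tokens;
- the read together with its response has at most $80\tau$ tokens.

With probability at least $0.65$, both events hold and the answer is correct.

From now on, $Z_a$ is the table drawn at the start of $E_a$, and $w$ is the query of the chosen read. These tables describe the document at the time of the read. Index the model's coins by the command number and the step within its response. By averaging, fix the choice of read and all randomness other than $(Z_0,\dots,Z_k,w)$, keeping the probability above at least $0.65$.

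**The Protocol.** Cut the context before the read at the starts of $E_{k-1},\dots,E_0$. Give the resulting segments, from oldest to newest, to players $k,\dots,0$.

The advice $X_a$ lists the states $h^0,\dots,h^{L-1}$ of all tokens in segment $a$. If $a<k$ and the segment has more than $N_a$ tokens, set $X_a=\bot$ instead. Segment $a$ ends before $Z_{a-1},\dots,Z_0$ and $w$ are drawn. By causality, $X_a$ is a function of $(Z_a,\dots,Z_k)$.

For $a<k$, the advice takes at most $2^{2LBN_a}$ values. By (3), we may take
$$S_a=4(k+1)^3B\,\Delta_ag_{a+1}.$$

The players simulate the read and its response publicly, using one round for each sublayer of each token. In that round, each player broadcasts the aggregate in (1) over its own segment. A player holding $\bot$ sends zeros. By associativity, these messages and the public states determine the new state. Thus $s=(k+1)B$.

Stop the protocol after $k$ rounds. When both events above hold, the simulation is exact, and by (3) it finishes in time. So the protocol succeeds with probability at least $0.65$.

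It remains to check (2). We have $W_a=Q\Delta_ag_{a+1}$ and $Q\ge16K^2(k+1)^3B$, which give the first condition. We have $\prod_{a<b<k}W_b\le g_{a+1}$ and $Q\ge2(k+1)BK^k$, which give the second. Lemma 5 now bounds the success probability by $0.6$, a contradiction. $\square$

## D Proof of Theorem 2

**Primitives.** An $(O(1),O(\log n))$-ARM can run a word-RAM at one token per step, as in the PRAM simulation of Yang et al. Each token holds the program counter, the registers and the address-value pair just written. A load retrieves the rightmost write to an address, which is an aggregate of the form (1).

We add two unit-cost instructions. The first appends a record $(t,i,\sigma)$ with $\sigma=\pm1$. The second returns
$$\operatorname{sum}(t,i')=\sum_{\text{records }(t,i,\sigma)\text{ with }i<i'}\sigma,$$
which is also an aggregate of the form (1).

Ordinary average-hard attention computes this sum with $O(\log n)$ heads. The condition $i<i'$ splits into disjoint conditions that each fix a binary prefix of $i$. For each prefix and sign, one head attends uniformly to the matching records and to a start token. The weight on the start token reveals the count.

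It now suffices to process a session in $O(n\log\log n)$ instructions.

**The Tree.** Append $2n$ dummy items to the document, so that its length always lies between $n$ and $3n$. Put $s_0=n$ and $s_{j+1}=\lceil\sqrt{s_j}\,\rceil$. Stop at the first $h$ with $s_h\le64$. Then $h=O(\log\log n)$, and $s_j>6s_{j+1}$ for $j<h$.

Store the document in a tree of depth $h$. A node at depth $j$ represents an interval whose length, or *weight*, lies in $[s_j,6s_j]$. Leaves store their items explicitly.

An internal node at depth $j$ has $O(s)$ children, where $s=s_{j+1}$. It keeps a *directory* containing:

- a unique stamp $t$;
- its children in order, with their starting offsets $o_i$ at the time the directory was built;
- for each integer $0\le q\le6s_j/s$, the last child $i$ with $o_i\le qs$.

A directory takes $O(s)$ instructions to build. We rebuild it after every $s$ edits below the node, and whenever the node's set of children changes. An edit passing into child $i$ appends $(t,i,+1)$ for an insertion or $(t,i,-1)$ for a deletion. The current offset of child $i$ is therefore $o_i+\operatorname{sum}(t,i)$, which is within $s$ of $o_i$.

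**Search.** To locate offset $p$ in a node, let $i$ be the directory entry for $q=\lfloor p/s\rfloor$. Then $o_i\le p$, and $o_{i+1}>p-s$ if child $i+1$ exists. Consecutive stored offsets differ by at least $s$. So child $i-1$ currently starts at or before $p$, and child $i+3$ starts after $p$, whenever they exist.

Computing the current offsets of children $i-1,\dots,i+2$ thus finds the right child and the offset within it. This takes $O(1)$ instructions, so a whole search takes $O(h)$. An edit then changes the leaf and updates the weights and records along the path. An insertion is placed just before the item found.

**Balance.** We create nodes at depth $j$ with weights in $[2s_j,4s_j]$. Any sequence of at least $2s_j$ items can be cut into such pieces. A new subtree at depth $j$, including its directories, has size
$$O\Big(s_j+\sum_{j\le i<h}\frac{s_j}{s_i}\,s_{i+1}\Big)=O(s_j),$$
and it can be built in that time.

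After an edit, find the highest non-root node on its path whose weight has reached $s_j$ or $6s_j$, if there is one. This node has a sibling, since $s_{j-1}>6s_j$. Join its items with those of an adjacent sibling, cut them into new nodes, and rebuild their subtrees and the parent's directory.

This costs $O(s_j)$. Charge it to the edits that passed through the node since its creation, of which there are at least $s_j$. Rebalancing and periodic directory rebuilding each cost $O(1)$ per edit per level. Initialization costs $O(n)$. The total is $O(n\log\log n)$. $\square$

## E Proof of Theorem 3

We use the order-maintenance structure of Dietz and Sleator (1987). It inserts an item after a given item in $O(1)$ amortized word-RAM time. Every item has an $O(\log n)$-bit tag, computable with $O(1)$ memory reads, and the tags increase along the list.

Run this structure at one token per step, as in Appendix D, starting from a sentinel item. Deleted items stay in the structure and are flagged as dead. For every new item, emit one token holding its address.

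When a command arrives, the context is re-encoded. Each item's token loads the item's current tag and flag in $O(1)$ sublayers. One further sublayer counts the live items with smaller tags, which gives the item's current position. A final sublayer delivers the items at positions $p-1$ and $p$ to the command token, with the sentinel at position $-1$. The command is then completed in $O(1)$ amortized RAM steps. $\square$

## F Proof of Theorem 4

Every language in DLOGTIME-uniform $\mathsf{NC}^1$ is decided, on inputs of length $N$, by a complete binary tree of alternating AND and OR gates of depth $d=O(\log N)$. Each leaf is a literal or a constant, which can be identified from the leaf's address in $O(\log N)$ time (Barrington, Immerman and Straubing, 1990). We negate a subformula by De Morgan's laws, which preserves its shape.

The operation $\mathtt{insert}(p)$ moves an item from position $x$ to $x+\mathbf 1[x\ge p]$. Define
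$$t_h=\tfrac8{15}\big(4^{2d-h}-4^h\big),\qquad\text{so that}\qquad t_d=0,\quad t_h=4t_{h+1}+2\cdot4^{h+1}.$$

**Lemma 7.** *Let $f$ be a subformula rooted at depth $h$, or the negation of one, and let $a\ge0$. There is a sequence of insertions $S(f,a)$ that moves every position $x\in[a,a+4^{h+1})$ to $x+t_h+4^hf$. Here $f$ is identified with its value.*

*Proof.* For a true leaf, use $4^d$ copies of $\mathtt{insert}(0)$. For a false leaf, use the empty sequence.

At a gate with children $f_1,f_2$, we have $f=\mathbf 1[f_1+f_2\ge\theta]$, with $\theta=1$ for OR and $\theta=2$ for AND. Put $U=4^{h+1}$ and $t=t_{h+1}$. Concatenate five pieces:

| Piece | Position afterwards |
|---|---|
| $S(f_1,a)$ | $x+t+Uf_1$ |
| $S(f_2,a+t)$ | $x+2t+U(f_1+f_2)$ |
| $4^h$ copies of $\mathtt{insert}(a+2t+\theta U)$ | $x+2t+U(f_1+f_2)+4^hf$ |
| $S(\neg f_1,a+2t)$ | $x+3t+U(1+f_2)+4^hf$ |
| $S(\neg f_2,a+3t)$ | $x+4t+2U+4^hf$ |

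Since $0\le x-a<U$, the middle piece moves the item exactly when $f_1+f_2\ge\theta$. Before each recursive piece, the item's offset from that piece's base is nonnegative and less than $3U+4^h<4U$. So the induction hypothesis applies to all four. The last entry equals $x+t_h+4^hf$. $\square$

**The Instance.** Take a list of length $\Lambda=16^d$ and apply $S(f,0)$, where $f$ is the whole formula. By induction, every call at depth $h$ has a base $a$ with $a+t_h\le t_0<\Lambda$. So all insertions are valid. The item at position 0 ends at position $t_0+1$ exactly when $f$ is true. It never reaches position $\Lambda$, so $\mathtt{insert}(\Lambda)$ can serve as an idle operation.

**Uniformity.** Index the operations lexicographically by $d$ octal digits followed by a counter in $[4^d]$. Read the digits starting from the root, letting $0,1,3,4$ select the four recursive pieces.

- If the digits reach a true leaf, output $\mathtt{insert}(0)$.
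- Suppose the first digit outside $\{0,1,3,4\}$ is a 2 at depth $h$, all later digits are 0, and the counter is below $4^h$. Then output that gate's insertion.
- In every other case, output the idle operation.

This produces $S(f,0)$ with idle operations interspersed, for a total of $32^d=N^{O(1)}$ operations. Each depends on at most one input bit.

The base at depth $h$ is $a=\sum_{i<h}j_it_{i+1}$, where $j_i\in[4]$ numbers the recursive piece chosen at depth $i$. Therefore
$$\tfrac{15}{8}\,a=\sum_{i<h}j_i4^{2d-i-1}-\sum_{i<h}j_i4^{i+1}.$$
Both sums are explicit base-4 numerals. So $a$, and likewise the gate's insertion position, can be computed in $O(d)$ time. The reduction is DLOGTIME-uniform.

**Deletions Only.** Start from a list of length $\Lambda+32^d$. Run the operations in reverse order, replacing each $\mathtt{insert}(p)$ by $\mathtt{delete}(p)$. The item at position $t_0+1$ ends at position 0 exactly when $f$ is true. $\square$
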